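# Lookahead Dynamics with Private Clocks Are Universal

Claude

*Autonomous unpublished manuscript*

## Abstract

Analyses of Lookahead in smooth games let all players take the backward step together. The stability of an equilibrium then depends only on the spectrum of the base Jacobian $M$. Lookahead therefore cannot tell a Nash equilibrium from a non-Nash point with the same spectrum, and it cannot repair a real eigenvalue above one. We ask what happens when each player steps back on its own clock, and show that timing alone can program the local dynamics. On any compact set of generic unstable Jacobians without an invariant order, one periodic schedule approximates any prescribed continuous rule $M\mapsto\Psi(M)$ that respects the players' changes of coordinates. This holds for every base dynamics, any number of players and all dimensions. As a consequence, game-independent schedules make gradient descent stabilize precisely the local Nash equilibria among generic critical points, except for an explicit class that no schedule can stabilize. With two scalar players, the periods $k$ and $2k$ already overcome real unstable eigenvalues.

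## 1 Introduction

Lookahead (Zhang et al., 2019) runs a base dynamics for $k$ steps and then moves part of the way back. Chavdarova et al. (2021) found it effective in games, and Anonymous (2020) gave a spectral explanation. Each eigenvalue $\lambda$ of the base Jacobian becomes $1-\alpha+\alpha\lambda^k$, so unstable eigenvalues that rotate can be pulled into the unit disc.

That analysis exposes two limits. Real eigenvalues $\lambda>1$ stay unstable, which is why Lookahead preserves the unstable points of fully cooperative games. Stabilization is also indiscriminate and may create non-Nash attractors.

Both limits rest on the players stepping back at the same moment. Yet a backward step uses only a player's own variables, and separately trained agents need not share a period. We therefore ask: *which local dynamics can be produced solely by choosing when each player steps back?* Our contributions are the following.

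- For two scalar players with opposing interactions, we show that periods in ratio 1:1, 1:2 or 2:1 stabilize every nondegenerate critical point.
- We prove a universal approximation theorem for the linearized dynamics. A single schedule serves a whole compact family of games.
- We deduce that stability can be prescribed across such a family. In particular, Lookahead can be made to attract to Nash equilibria and repel from non-Nash points.
- We give an explicit zero-sum example with the ordinary values $\eta=\alpha=0.1$ and periods 20 and 10.

## 2 Preliminaries

### 2.1 Smooth Games and Their Dynamics

Player $i\in\{1,\dots,n\}$, with $n\ge2$, chooses $x_i\in\mathbb R^{d_i}$ and has a smooth cost $f_i$. Let $d=\sum_i d_i$, and let $P_i$ project $\mathbb R^d$ onto player $i$'s coordinates. A *base dynamics* is a $C^1$ map $F:\mathbb R^d\to\mathbb R^d$. At an equilibrium $x^*=F(x^*)$ we write
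$$M=\nabla F(x^*),\qquad W=M-I.$$
For simultaneous gradient descent (GD), $M=I-\eta J$, where $J$ is the Jacobian of $(\nabla_{x_i}f_i)_i$. We call an equilibrium of a map *stable* if the spectral radius $\rho$ of its Jacobian is below one, and *unstable* if it is above one. A stable equilibrium attracts nearby points exponentially fast.

### 2.2 Lookahead with Private Clocks

Lookahead keeps fast weights $x$ and slow weights $y$. For a rate $\alpha\in(0,1)$, the forward step and the backward step of player $i$ are
$$\mathsf f:\ x\leftarrow F(x),\qquad\qquad \mathsf b_i:\ x_i,\,y_i\leftarrow(1-\alpha)y_i+\alpha x_i .$$

**Definition 1 (Schedule).** A *schedule* is a finite word $w$ in $\mathsf f,\mathsf b_1,\dots,\mathsf b_n$, read from left to right. The dynamics $G_{w,\alpha}$ sets $y=x$, executes $w$, and then lets every player step back.

Standard Lookahead is $w=\mathsf f^k$. Two players running it with periods $2k$ and $k$ give $w=\mathsf f^k\mathsf b_2\mathsf f^k$. Every equilibrium of $F$ is an equilibrium of $G_{w,\alpha}$. The Jacobian there depends only on $M$, and we denote it by $\Gamma_{w,\alpha}(M)$.

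### 2.3 Related Work

Anonymous (2020) and Ha & Kim (2022) give sufficient spectral conditions for stabilization by Lookahead. Pethick et al. (2023) prove global convergence under cohypomonotonicity, and Sanyal et al. (2026) tune $(k,\alpha)$ from the spectrum. All of these analyze a joint backward step.

Other mechanisms select equilibria. In two-player zero-sum games, Mazumdar et al. (2019) remove non-Nash attractors with second-order corrections, and Fiez & Ratliff (2020) select minimax points by timescale separation. Mahesh et al. (2026) design metrics for a given game. Toonsi & Shamma (2025) stabilize any regular completely mixed equilibrium by uncoupled dynamics with tailored filters. They also exhibit pairs of games that no rule in their time-invariant class stabilizes together. Our rules are periodic and lie outside that class.

Several ideas below have precedents. Desynchronization can change the stability of linear iterations (Kozyakin, 2013; Lale et al., 2020). Periodic controllers escape limitations of time-invariant ones (Anderson & Moore, 1981; Khargonekar et al., 1985). Ensemble control steers a continuum of systems by polynomial approximation (Li & Khaneja, 2006). Our order obstruction is akin to the instability of mixed equilibria under strategic complements (Echenique & Edlin, 2004). The difficulty specific to our setting is that there is no gain to design: the only operation is a convex average of a player's own iterates.

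## 3 The Programming Effect of Private Clocks

We start with planar games (Section 3.1) and then treat general games (Section 3.2). All proofs are in Appendix C.

### 3.1 Private Clocks in a Simple Game

**Proposition 1.** *Consider GD with two scalar players at a critical point where $\det J\ne0$ and $J_{12}J_{21}<0$. For every small enough $\eta$ there is a $k$ such that one of the period pairs $(k,k)$, $(2k,k)$, $(k,2k)$ makes the point stable for all small enough $\alpha$.*

In a zero-sum game $\min_{x_1}\max_{x_2}f$, the sign condition only says $\partial_1\partial_2f\ne0$. Local minima and maxima of $f$ are therefore covered, although each has a real unstable eigenvalue.

The mechanism is visible at first order in $\alpha$. The *frozen run* of $w$ is the linearized run with $\alpha=0$. In it $y$ is constant, $\mathsf f$ sends $x$ to $Mx$, and $\mathsf b_i$ resets $x_i$ to $y_i$. Start this run at $x=y$ and add up the increments $Wx$ of its forward steps. We write the sum as $\Delta_w(M)y$ and call $\Delta_w$ the *drift* of $w$.

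**Lemma 2 (Drift).** *Uniformly over bounded sets of $M$, we have $\Gamma_{w,\alpha}=I+\alpha\Delta_w+O(\alpha^2)$. Moreover, $\Delta_{\mathsf f}=W$ and $\Delta_{u\mathsf b_1\cdots\mathsf b_nw}=\Delta_u+\Delta_w$.*

With $Y=M^k-I$, the periods $(2k,k)$ have drift $2Y+YP_1Y$. The second term depends on who owns which coordinate, which the spectrum does not record.

### 3.2 Private Clocks in General Games

**Definition 2.** A matrix $M$ is *regular* if

- (R1) $1$ is not an eigenvalue of $M$;
- (R2) no subspace other than $0$ and $\mathbb R^d$ is invariant under $M$ and all $P_i$;
- (R3) the diagonal block $M_{11}$ has a simple eigenvalue exceeding all its other eigenvalues in modulus.

Regularity is an open condition. It is generic for GD, also within zero-sum or fully cooperative games. Indeed, (R2) holds when the blocks $J_{ii}$ have simple spectra and, in their eigenbases, the off-diagonal blocks have no zero entry.

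**Definition 3.** A matrix $M$ is *ordered* if $M$ and all $P_i$ preserve a common proper cone (closed, convex, pointed, with nonempty interior). It is *trapped* if it is ordered and $\rho(M)>1$. It is *excitable* if some product of the matrices $M$ and $I-P_i$ has spectral radius above one.

For scalar players, $M$ is ordered exactly when flipping the signs of some coordinates makes it entrywise nonnegative. Every unstable $M$ is excitable. So is every $M$ with an unstable diagonal block, because $P_i=\prod_{j\ne i}(I-P_j)$.

There are two situations in which timing cannot affect stability.

**Proposition 3 (Rigid cases).** *Let $w$ contain a forward step and let $\alpha\in(0,1)$.*

1. *If $M$ is trapped, then $\rho(\Gamma_{w,\alpha}(M))\ge1+\alpha(\rho(M)-1)>1$.*
2. *If $\|M\|_2<1$, then $\|\Gamma_{w,\alpha}(M)\|_2<1$.*

There is also a symmetry. Write $M\sim M'$ if $M'=DMD^{-1}$ for an invertible block-diagonal $D$. Call a matrix-valued map $\Psi$ *equivariant* if $\Psi(DMD^{-1})=D\Psi(M)D^{-1}$ for all such $D$, whenever both sides are defined. Every $\Gamma_{w,\alpha}$ is equivariant. Our main result says that, on regular excitable matrices that are not trapped, continuity and equivariance are the only constraints.

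**Theorem 4 (Universality).** *Let $\mathcal K$ be a compact set of regular matrices, none of them trapped. Let $\Psi:\mathcal K\to\mathbb R^{d\times d}$ be continuous and equivariant, with $\Psi(M)=M-I$ whenever $M$ is not excitable. For every $\varepsilon>0$ there are a schedule $w$ and an integer $L\ge1$ such that, for all small enough $\alpha$,*
$$\sup_{M\in\mathcal K}\left\|\frac{\Gamma_{w,\alpha}(M)-I}{L\alpha}-\Psi(M)\right\|<\varepsilon .$$

If $\mathcal K$ consists of unstable matrices, the side condition on $\Psi$ is empty. The choice $\Psi=-I$ then gives the linearization of a damped Newton method, and $\Psi=I-M$ reverses the base dynamics. The schedule is chosen once for all of $\mathcal K$ and observes nothing during play.

Intuitively, private resets route the fast weights through chosen feedback loops of the game. In the absence of an invariant order, some loop reverses sign. Instability amplifies that loop until it dominates the drift, which makes subtraction available although schedules can only be added. Most of the proof goes into doing this simultaneously for games with different loops and different growth rates.

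## 4 The Limit Points of Lookahead with Private Clocks

**Theorem 5 (Prescribed stability).** *Let $\mathcal K_+$ and $\mathcal K_-$ be compact sets of regular matrices, none of them trapped. Suppose that every member of $\mathcal K_-$ is excitable and is equivalent to no member of $\mathcal K_+$. Then there is one schedule $w$ such that, for all small enough $\alpha$, all eigenvalues of $\Gamma_{w,\alpha}(M)$ lie strictly inside the unit circle for $M\in\mathcal K_+$, and strictly outside it for $M\in\mathcal K_-$.*

There is no condition on imaginary parts or on conditioning. For example, let three scalar players run GD on the common cost
$$f=-2\|x\|^2+x_1x_2+x_2x_3+x_3x_1 .$$
The Hessian has eigenvalues $-2,-5,-5$. The matrix $M$ is regular, and it is not ordered because $M_{12}M_{23}M_{31}<0$. Some schedule therefore converges from every starting point to the global *maximum* of the cost. The preservation of unstable points in cooperative games (Anonymous, 2020, Proposition 13) thus depends on the shared clock.

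The same freedom can be used to select Nash equilibria. A shared clock with a common rate cannot do so. The zero-sum Jacobians $\left(\begin{smallmatrix}1&1\\-1&1\end{smallmatrix}\right)$ and $\left(\begin{smallmatrix}-1&\sqrt5\\-\sqrt5&3\end{smallmatrix}\right)$ have the same spectrum, and only the first belongs to a Nash equilibrium.

**Theorem 6 (Nash selection).** *There is a sequence $(w_j,\alpha_j)$, depending only on $d_1,\dots,d_n$, with the following property. Take GD with any $\eta>0$ on any smooth game. Let $x^*$ be a critical point at which $M$ is regular and every $J_{ii}$ is invertible. Then for all large enough $j$, the point $x^*$ is stable under $G_{w_j,\alpha_j}$ if it is a local Nash equilibrium and $M$ is not trapped, and it is unstable otherwise.*

By Proposition 3, no schedule can remove the exception for trapped equilibria. The exception does not arise in two-player zero-sum games. There such a Nash equilibrium has $J+J^\top\succ0$, so $M$ has no real eigenvalue above one, whereas a trapped matrix does.

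## 5 A Numerical Example

Consider the game
$$\min_{x_1}\max_{x_2}\ \tfrac52x_1^2+4x_1x_2+\tfrac52x_2^2$$
with $\eta=0.1$. Then $M=\left(\begin{smallmatrix}0.5&-0.4\\0.4&1.5\end{smallmatrix}\right)$ has eigenvalues $1.3$ and $0.7$, so standard Lookahead is unstable for every $(k,\alpha)$.

Now give the minimizer period 20 and the maximizer period 10, with $\alpha=0.1$. With $Y=M^{10}-I$, one cycle is the linear map
$$I+\alpha Y\big(2I+\operatorname{diag}(1,\alpha)Y\big)\approx\begin{pmatrix}2.136&1.670\\-1.670&-0.920\end{pmatrix}.$$
Its trace is about $1.216$ and its determinant about $0.823$, so its spectral radius is about $0.907$. Two unmodified Lookahead optimizers thus converge globally to the origin, which is the maximizer's worst outcome.

## 6 Conclusion

With a shared clock, Lookahead acts on the spectrum of the base dynamics. With private clocks it can realize essentially any local rule, including one that tests for Nash equilibrium.

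The general theorems are local existence results. They give no bounds on the length of the schedule, on $\alpha$ or on the basins of attraction. They also do not exclude attractors away from the equilibria of $F$. Quantitative versions remain open, as does a description of what one fixed period per player can achieve beyond the plane.

## A Notation

Start the frozen run of $w$ at an arbitrary pair $(x,y)$. Write its final fast weights as $U_wx+V_wy$ and the sum of its forward increments as $R_wx+S_wy$. Put $X_w=U_w+V_w$. Then $\Delta_w=R_w+S_w$, and
$$R_{w\mathsf f}-R_w=WU_w,\qquad X_{\mathsf fu}-X_u=U_uW. \tag{1}$$
The $U_w$ are exactly the products of $M$ and the $I-P_i$, including the empty product. Their real linear combinations, viewed as functions of $M$, are called *matrix polynomials*. Matrix norms are spectral norms.

A *random schedule* $\omega$ has a finitely supported distribution. We write $\omega^r$ for the concatenation of $r$ independent copies. Randomness serves only to denote convex combinations of drifts.

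For regular $M$, put $g=(P_1MP_1)^2$ if $d_1\ge2$ and $g=P_1$ if $d_1=1$. Then $g$ is one of the $U_w$, and by (R3) it has a simple dominant eigenvalue $\lambda>0$. Let $E$ be the corresponding rank-one spectral projector. Both $\lambda$ and $E$ are continuous in $M$, and $g^N/\lambda^N\to E$ uniformly on compact sets. With $\langle B\rangle=\operatorname{tr}(EB)$ we have $EBE=\langle B\rangle E$.

## B Useful Facts

**Fact 1** (Birkhoff, 1967). If $M$ preserves a proper cone, then $\rho(M)$ is an eigenvalue of $M$ with an eigenvector in that cone.

**Fact 2** (Formanek, 1972). For each $d$ there is a noncommutative polynomial $\Theta$ without constant term whose values on real $d\times d$ matrices are multiples of $I$, not all zero.

**Fact 3** (Pringsheim; see Flajolet & Sedgewick, 2009, Theorem IV.6). A power series with nonnegative coefficients and radius of convergence $r\in(0,\infty)$ is singular at $z=r$.

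## C Proofs

### C.1 Proof of Lemma 2

Linearize and start at $x=y=m$. The vector $z=\alpha x+(1-\alpha)y$ is unchanged by backward steps, and it gains $\alpha Wx$ in each forward step. At the end of the cycle $x=y=z$. Hence $\Gamma_{w,\alpha}m=m+\alpha\sum_tWx^{(t)}$, where $x^{(t)}$ is the input of the $t$-th forward step.

Each $x^{(t)}$ is polynomial in $\alpha$ and $M$, and setting $\alpha=0$ gives the frozen run. This proves the expansion and $\Delta_{\mathsf f}=W$. Additivity holds because $\mathsf b_1\cdots\mathsf b_n$ returns the frozen run to $x=y$. ∎

### C.2 Proof of Proposition 1

By Lemma 2, it suffices to find a drift that is Hurwitz, meaning that its eigenvalues have negative real parts. This is an open condition. Put $H=-J$ and $k=\lceil T/\eta\rceil$. Since $M^k\to e^{TH}$ as $\eta\to0$, we may work with $Y=e^{TH}-I$ for any $T>0$.

The periods $(k,k)$ have drift $Y$. If the eigenvalues of $H$ are negative, $Y$ is Hurwitz for every $T$. If they are $a\pm \mathrm ib$ with $b>0$, it is Hurwitz for $T=\pi/b$.

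Otherwise the eigenvalues $\mu_1\ge\mu_2$ are real and nonzero, with $\mu_1>0$. Since $(\mu_1-H_{11})(\mu_1-H_{22})=H_{12}H_{21}<0$, one diagonal entry of $H$ exceeds $\mu_1$. By the trace, the other one, say $H_{ii}$, is below $\mu_2$. Give player $i$ the period $2k$. The drift is $\Delta=Y(2I+P_iY)$. With $\sigma=2+Y_{ii}$, the Cayley–Hamilton theorem gives
$$\det\Delta=2\sigma\det Y,\qquad \operatorname{tr}\Delta=\sigma\operatorname{tr}Y-\det Y .$$
Moreover,
$$\sigma(T)=1+e^{\mu_2T}-(\mu_2-H_{ii})\int_0^Te^{\mu_1s+\mu_2(T-s)}\,ds .$$
The integral tends to infinity and is at least $Te^{\mu_2T}$. Thus $\sigma(0)=2$ and $\sigma(T)\to-\infty$.

If $\mu_2>0$, then $\det Y>0$, and we take $T$ slightly before the first zero of $\sigma$. If $\mu_2<0$, then $\det Y<0$, and we take $T$ large. In that case $\sigma\operatorname{tr}Y\sim-ce^{2\mu_1T}$ with $c>0$, while $\det Y=O(e^{\mu_1T})$. In both cases $\det\Delta>0>\operatorname{tr}\Delta$. ∎

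### C.3 Proof of Proposition 3

(1) Let $K$ be the invariant cone and $\succeq$ its order. By Fact 1 there is a nonzero $e\in K$ with $Me=\rho(M)e$. Every linearized step preserves $K\times K$, so $\Gamma=\Gamma_{w,\alpha}(M)$ preserves $K$.

Starting from $x=y=e$, the relations $x\succeq e$ and $y\succeq e$ persist. Right after a forward step $x\succeq\rho(M)e$, so $\alpha x+(1-\alpha)y\succeq\theta e$ with $\theta=1+\alpha(\rho(M)-1)$. Backward steps leave this vector unchanged. Hence $\Gamma e\succeq\theta e$, and $\theta^{-t}\Gamma^te\succeq e$ for all $t$. If $\rho(\Gamma)<\theta$, letting $t\to\infty$ gives $-e\in K$, a contradiction.

(2) By convexity, backward steps do not increase $\alpha\|x\|^2+(1-\alpha)\|y\|^2$. Forward steps do not increase it either. From a nonzero start, the first forward step decreases it strictly. ∎

### C.4 Lemmas for Theorem 4

**Lemma 7.** *Let $M$ be regular.*

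1. *The matrices $U_w$ span $\mathbb R^{d\times d}$.*
2. *$M$ is ordered if and only if $\langle U_w\rangle\ge0$ for all $w$.*
3. *If $M$ is ordered and not trapped, then $\rho(M)<1$. In addition, for some constant $C$, $\|U_w\|\le C\|M^k\|$ whenever $w$ has $k$ forward steps.*

*Proof.* Write $E=\xi\zeta^\top$ with $\zeta^\top\xi=1$.

(1) The span is a closed algebra, so it contains $E$. By (R2), the vectors $U_w\xi$ span $\mathbb R^d$. The common kernel of the rows $\zeta^\top U_w$ is invariant and omits $\xi$, so it is zero. Hence the matrices $U_wEU_u$ span $\mathbb R^{d\times d}$.

(2) A proper invariant cone $K$ is preserved by every $U_w$, and so by $E$. Then $EK$ is a ray preserved by $EU_wE=\langle U_w\rangle E$, which forces $\langle U_w\rangle\ge0$.

Conversely, suppose these numbers are nonnegative. The closed convex cone $K=\{x:\zeta^\top U_wx\ge0\ \forall w\}$ is invariant. It contains $\xi$ but not $-\xi$. Applying (R2) to $K\cap-K$ and to $K-K$ shows that $K$ is proper.

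(3) Fact 1 and (R1) exclude $\rho(M)=1$. For $x\in K$ we have $0\preceq(I-P_i)x\preceq x$, and hence $0\preceq U_wx\preceq M^kx$. For a proper cone, $0\preceq a\preceq b$ implies $\|a\|\le C'\|b\|$. Apply this to a basis contained in $K$. ∎

From now on $\mathcal K$ is as in Theorem 4. Let $\mathcal A$ be the Banach algebra of continuous equivariant maps $\mathcal K\to\mathbb R^{d\times d}$. Let $\mathcal Z$ be the algebra of continuous real functions on $\mathcal K$ that are constant on equivalence classes. The next lemma is a topological counterpart of the theory of Artin (1969).

**Lemma 8.** *The quotient $\mathcal K/{\sim}$ is compact Hausdorff, and matrix polynomials are dense in $\mathcal A$.*

*Proof.* By Lemma 7(1), evaluation at $M$ maps the matrix polynomials onto the simple algebra $\mathbb R^{d\times d}$, so its kernel is a maximal ideal. Suppose $M$ and $M'$ give the same kernel. Then an automorphism of $\mathbb R^{d\times d}$ fixes each $P_i$ and sends $M$ to $M'$. Such automorphisms are inner, so $M\sim M'$.

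For $M\not\sim M'$, the Chinese remainder theorem therefore lets us prescribe values at $M$ and $M'$ independently. Substituting into $\Theta$ from Fact 2 gives a scalar-valued matrix polynomial that vanishes at $M'$ but not at $M$. So scalar-valued matrix polynomials separate the classes. It follows that the quotient is Hausdorff, and that these polynomials are dense in $\mathcal Z$ by Stone–Weierstrass.

Let $A\in\mathcal A$. A matrix polynomial that agrees with $A$ at $M$ agrees with it on the whole class of $M$. Since the quotient map is closed, the two are within $\varepsilon$ over a neighborhood of that class in the quotient. Patch finitely many such polynomials with a partition of unity in $\mathcal Z$, and approximate the partition by scalar-valued matrix polynomials. ∎

**Lemma 9.** *Let $c_1,\dots,c_m$ be continuous functions on a compact metric space, with $\min_jc_j<0$ at every point. Then some polynomial in the $c_j$ with nonnegative coefficients is negative at every point.*

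*Proof.* Suppose not. Separate the cone of these polynomials from the open cone of negative functions. This gives a probability measure $\mu$ under which every monomial in the $c_j$ has nonnegative mean.

That property survives reweighting $\mu$ by $(C+c_1)^N$, where $C>\max|c_1|$, and it survives weak limits. A subsequential limit as $N\to\infty$ is supported where $c_1$ attains its maximum over $\operatorname{supp}\mu$. Repeat with $c_2,\dots,c_m$. On the support of the final measure each $c_j$ is constant, so it equals its mean and is nonnegative. This contradicts the hypothesis. ∎

**Lemma 10.** *For $\beta,\varepsilon>0$ and either sign, there is a polynomial $\pi$ with nonnegative coefficients such that $\pi(\beta)<\varepsilon$ and $|\pi(t)\mp(t+\beta)|<\varepsilon$ on $[-2\beta,-\beta]$.*

*Proof.* Rescale so that $\beta=1$. If the claim fails, separate $(\pm(t+1),0)$ from the closed convex cone generated by the pairs $(t^r,1)$ in $C[-2,-1]\times\mathbb R$. We obtain a signed measure $\nu$ and a number $\gamma$ with
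$$a_r:=\int t^r\,d\nu+\gamma\ge0\quad(r\ge0),\qquad \int(t+1)\,d\nu\ne0 .$$
Near $z=0$,
$$\sum_r a_rz^r=\int\frac{d\nu(t)}{1-tz}+\frac{\gamma}{1-z}.$$
The right side is holomorphic on the unit disc slit along $(-1,-\frac12]$. By Fact 3, the radius of convergence is at least one. Hence the Cauchy transform $\int(z-t)^{-1}d\nu(t)$ extends holomorphically to $|z|>1$. By Stieltjes inversion, $\nu$ is concentrated at $-1$, which contradicts $\int(t+1)\,d\nu\neq0$. ∎

The next lemma builds one random schedule whose largest eigenvalues, over a whole family of games, are all negative.

**Lemma 11 (Negative amplifier).** *Let $Z\subseteq\mathcal K$ be compact and contain an excitable matrix. There are a random schedule $\omega$ and constants $\beta>1$ and $C$ with the following property. Put $U=\mathbb EU_\omega$. For each $M\in Z$ there are $h\in[-2\beta,-\beta]$ and a matrix $\Pi$ such that*
$$\|\Pi\|\le C,\qquad \Pi U=h\Pi,\qquad \|U^r-h^r\Pi\|\le C\beta^r\quad(r\ge0).$$
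*Moreover, $(h+\beta)\Pi\ne0$ at some $M_0\in Z$.*

*Proof.* **Step 1: a common negative loop.** Let $N_k(M)$ be the largest $\|U_w\|$ over words with $k$ forward steps. It is continuous in $M$ and submultiplicative in $k$. So the set
$$\mathcal K_1=\{M\in\mathcal K:N_k(M)\ge1\text{ for all }k\ge1\}$$
is compact, and the $U_w$ are uniformly bounded on compact subsets of $\mathcal K\setminus\mathcal K_1$.

By Lemma 7(3), no matrix in $\mathcal K_1$ is ordered. By Lemma 7(2) and compactness, there are words $w_1,\dots,w_m$ such that the functions $c_j=\langle U_{w_j}\rangle$ satisfy $\min_jc_j<0$ on $\mathcal K_1$. Let $w_0$ be the empty word, so that $c_0=1$. Take the polynomial from Lemma 9, normalize its coefficients to sum to one, and pad its monomials with $c_0$. This gives random indices $j_1,\dots,j_l$ and a number $\delta>0$ with
$$p:=\mathbb E[c_{j_1}\cdots c_{j_l}]<-\delta\quad\text{on }\mathcal K_1 .$$
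All $U_w$ are uniformly bounded on the compact set $\mathcal K_0=\{M\in\mathcal K:p\ge-\delta\}$.

**Step 2: amplification that keeps the sign.** By Lemma 7(1) and compactness, there is a finite set of words whose matrices $U_w$ span $\mathbb R^{d\times d}$ at every $M\in\mathcal K$. Draw $a$ and $b$ uniformly from this set, independently of each other and of the indices. The quadratic form $q(B)=\mathbb E\langle U_aBU_b\rangle^2$ is positive definite. Thus $q(B)\ge\kappa\|B\|^2$ on $\mathcal K$ for some $\kappa>0$.

Given $N$ and a word $v$, let $\omega$ be a random schedule with
$$U_\omega=g^NU_{w_{j_1}}g^N\cdots U_{w_{j_l}}g^N\,\big(U_aU_vU_b\,g^N\big)^2 .$$
Divide by $\lambda^{N(l+3)}$ and replace each factor $g^N/\lambda^N$ by $E$. The mean of the resulting product is $p\,q(U_v)E$. The error is $O(\|g^N/\lambda^N-E\|\,\|U_v\|^2)$, with a constant independent of $N$, $v$ and $M$. Therefore
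$$U=s\,(pE+B),\qquad s=\lambda^{N(l+3)}q(U_v)\ge0,$$
where $\|B\|\to0$ as $N\to\infty$, *uniformly in $v$ and $M$*. (If $U_v=0$, take $B=0$.)

**Step 3: choice of $N$, then of $v$.** The matrices $pE$ with $p\le-\delta$ form a compact set of rank-one matrices, each with a simple negative eigenvalue. Simple eigenvalues and their projectors vary continuously. So we can fix $N$ such that the following holds for all $v$ and all $M\notin\mathcal K_0$. The matrix $pE+B$ has a simple real eigenvalue $\tau\le-\delta/2$, its spectral projector $\Pi'$ is uniformly bounded, and $\|pE+B-\tau\Pi'\|\le\delta/4$. Consequently
$$\|U^r-(s\tau)^r\Pi'\|\le(|s\tau|/2)^r\qquad(r\ge1).$$

On $\mathcal K_0$ we have $\|U\|\le C_0$, with $C_0$ independent of $v$. At an excitable point of $Z$ the matrices $U_v$ are unbounded. That point therefore lies outside $\mathcal K_0$, and $s$ is unbounded there as $v$ varies. Choose $v$ so that
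$$\beta:=\tfrac12\sup_{Z\setminus\mathcal K_0}|s\tau|>\max(1,C_0).$$
Set $(h,\Pi)=(s\tau,\Pi')$ at the points of $Z\setminus\mathcal K_0$ where $|s\tau|>\beta$. Such points exist, and any of them serves as $M_0$. At all other points $\|U^r\|=O(\beta^r)$ uniformly, and we set $(h,\Pi)=(-\beta,0)$. ∎

### C.5 Proof of Theorem 4

It suffices to show that $\Psi$ lies in the closed convex cone generated by the drifts in $\mathcal A$. Indeed, by Lemma 2 a nonnegative rational combination of drifts equals $\Delta_w/L$ for a single word $w$, and the same lemma then gives the estimate. By Hahn–Banach, we must show that $\ell(\Psi)\ge0$ for every continuous linear functional $\ell$ on $\mathcal A$ that is nonnegative on all drifts.

**Step 1: the support of $\ell$.** The set
$$\mathcal I=\{\chi\in\mathcal Z:\ell(\chi A)=0\text{ for all }A\in\mathcal A\}$$
is a closed ideal of $\mathcal Z=C(\mathcal K/{\sim})$. So it consists of the functions vanishing on some compact union of classes $Z\subseteq\mathcal K$. If $Z$ is empty, then $\ell=0$ and we are done.

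Given $A\in\mathcal A$ and $\varepsilon>0$, Urysohn's lemma on the quotient gives $\chi\in\mathcal Z$ with $0\le\chi\le1$, equal to one on $Z$ and to zero wherever $\|A\|\ge\sup_Z\|A\|+\varepsilon$. Since $\ell(A)=\ell(\chi A)$, we obtain
$$|\ell(A)|\le\|\ell\|\sup_Z\|A\| .$$
Thus $\ell$ defines a continuous functional on $\mathcal A_Z$, the closure of the restrictions of $\mathcal A$ to $Z$.

If $Z$ contains no excitable matrix, then $\Psi=W$ on $Z$, and $\ell(\Psi)=\ell(\Delta_{\mathsf f})\ge0$. We assume that $Z$ contains one and derive a contradiction.

**Step 2: repeating the amplifier.** Take $\omega,\beta,h,\Pi$ from Lemma 11. Let $U,V,R,S$ be the means of $U_\omega,V_\omega,R_\omega,S_\omega$. Fix words $u$ and $w$, and put $D_u=(U-I)X_u+V$. By independence, the mean fast state after the frozen run of $u\omega^s$ from $x=y$ is $\big(X_u+\sum_{j<s}U^jD_u\big)y$. Adding up the increments gives
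$$\mathbb E\Delta_{u\omega^rw}=\Delta_{uw}+r(RX_u+S)+\Big(R\sum_{s<r}\sum_{j<s}U^j+R_w\sum_{j<r}U^j\Big)D_u .$$
Insert $U^j=h^j\Pi+O(\beta^j)$, and use $\beta>1$ and $\Pi U=h\Pi$. Uniformly in $r\ge0$ and on $Z$,
$$\mathbb E\Delta_{u\omega^rw}=h^r\Big(R_w+\frac R{h-1}\Big)\Pi\Big(X_u+\frac V{h-1}\Big)+O(\beta^r). \tag{2}$$

Define on $Z$
$$T=(h+\beta)\Pi,\qquad T_{u,w}=\Big(R_w+\frac R{h-1}\Big)T\Big(X_u+\frac V{h-1}\Big).$$
Sum (2) against the coefficients of a polynomial $\pi$ from Lemma 10. The error terms add up to $O(\pi(\beta))=O(\varepsilon)$. Hence both $T_{u,w}$ and $-T_{u,w}$ are uniform limits on $Z$ of nonnegative combinations of drifts. They lie in $\mathcal A_Z$, and
$$\ell(T_{u,w})=0\qquad\text{for all }u,w .$$
In the same way $T$ is a uniform limit of the matrix polynomials $\pi(U)$, so $T\in\mathcal A_Z$.

**Step 3: an ideal in the kernel.** By (1),
$$T_{\mathsf fu,\,w\mathsf f}-T_{u,\,w\mathsf f}-T_{\mathsf fu,\,w}+T_{u,\,w}=WU_w\,T\,U_uW .$$
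The $U_w$ span a dense subspace of $\mathcal A$ by Lemma 8, and $W^{-1}\in\mathcal A$ by (R1). Therefore $\ell$ vanishes on the two-sided ideal of $\mathcal A_Z$ generated by $T$.

Since $T(M_0)\ne0$, Lemma 7(1) shows that the elements of this ideal take every matrix value at $M_0$. Substituting them into $\Theta$ gives an element $\chi I$ of the ideal with $\chi(M_0)\ne0$. The function $\chi$ is continuous and constant on classes, so it extends to an element of $\mathcal Z$ by Tietze's theorem. This extension belongs to $\mathcal I$ but does not vanish at $M_0\in Z$, a contradiction. ∎

### C.6 Proof of Theorem 5

On $\mathcal K=\mathcal K_+\cup\mathcal K_-$, define
$$\Psi(M)=M-I-2\max\{\rho(M)-1,0\}\,I\ \text{ on }\mathcal K_+,\qquad \Psi(M)=I\ \text{ on }\mathcal K_- .$$
This map is continuous and equivariant. It equals $M-I$ at non-excitable matrices, because these have $\rho(M)\le1$. It is Hurwitz on $\mathcal K_+$: this is immediate when $\rho(M)>1$, and it follows from (R1) otherwise.

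Apply Theorem 4 with a small $\varepsilon$. By compactness, the eigenvalues of $(\Gamma_{w,\alpha}-I)/(L\alpha)$ lie in a fixed compact subset of the open left half-plane on $\mathcal K_+$, and of the open right half-plane on $\mathcal K_-$. The claim follows for small $\alpha$. ∎

*Remark.* Condition (R3) cannot simply be dropped. Give two players the strategy space $\mathbb C=\mathbb R^2$, and let $M(z)=\left(\begin{smallmatrix}z&1\\ \mathrm i&0\end{smallmatrix}\right)$ on the circle $|z-(1-\mathrm i)|=1$. These matrices satisfy (R1). Since $P_1MP_2MP_1=\mathrm iP_1$, they also satisfy (R2) and are not ordered. If one schedule stabilized them all, then $\Gamma_{w,\alpha}(M(z))^t\to0$ uniformly on the circle. By the maximum principle the same would hold at the center, where $M$ and hence $\Gamma_{w,\alpha}$ have eigenvalue one.

### C.7 Proof of Theorem 6

Work in the space of matrices with symmetric diagonal blocks. Let $\mathcal U$ consist of those that are regular, are not trapped, and have no diagonal block with eigenvalue one. By Lemma 7, a regular matrix is not trapped exactly when $\rho(M)<1$ or some $\langle U_w\rangle$ is negative. So $\mathcal U$ is open, and it is the union of an increasing sequence of compact sets $\mathcal K^j$.

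Let $\mathcal K^j_+$ be the part of $\mathcal K^j$ on which all eigenvalues of all diagonal blocks are below one, and let $\mathcal K^j_-$ be the rest. Both parts are compact. Equivalence preserves the spectra of the diagonal blocks, so no class meets both parts. Every matrix in $\mathcal K^j_-$ is excitable. Let $(w_j,\alpha_j)$ be given by Theorem 5.

For GD we have $M_{ii}=I-\eta J_{ii}$. When the $J_{ii}$ are invertible, $x^*$ is a local Nash equilibrium exactly when they are all positive definite. This is equivalent to all eigenvalues of all $M_{ii}$ being below one.

If $M$ is not trapped, it lies in $\mathcal K^j$ for all large $j$, and Theorem 5 gives the claim. If $M$ is trapped, then $x^*$ is unstable by Proposition 3. ∎
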